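# Consistent Query Answering for Primary Keys and Self-Join-Free Conjunctive Queries with COUNT DISTINCT

Claude

*Autonomous unpublished manuscript*

## Abstract

On a database that violates its primary keys, a counting query can return different numbers on different repairs. We study the number of distinct answers to a self-join-free conjunctive query with an arbitrary projection, that is, SQL's `COUNT DISTINCT`. For the minimum over all repairs, and separately for the maximum, we prove a decidable trichotomy in data complexity. The bound is expressible in first-order logic with aggregation, or it is computable in polynomial time but not so expressible, or it is NP-hard. Lower bounds are governed by the attack graph. Upper bounds are governed by a decomposition whose tractable pieces are network flow problems.

The projection-free case answers a question of Amezian El Khalfioui and Wijsen. For that case we also classify the problem of computing *every* count that some repair attains. It is solvable in randomized polynomial time or NP-hard, and it is NP-hard for some queries that admit parsimonious counting.

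## 1 Introduction

Consistent query answering (CQA) evaluates a query on all repairs of an inconsistent database [4]. For primary keys and self-join-free conjunctive queries without aggregation, its complexity has been classified [11]. For queries that count, the usual semantics reports the smallest and the largest count over all repairs [5].

Amezian El Khalfioui and Wijsen [1] characterized the self-join-free `COUNT(*)` queries that admit *parsimonious counting*, in which both bounds are found by counting distinct values in the results of first-order queries. They asked for the complexity of the remaining queries, and for extensions to other aggregate operators. In this paper, the query being answered may itself count distinct values.

Formally, a query $q$ has a self-join-free body and a set $X$ of counted variables, called its *head*. Its count on a repair is the number of distinct $X$-values in the join. We write $\mathrm{glb}_q(\mathbf{db})$ and $\mathrm{lub}_q(\mathbf{db})$ for the minimum and the maximum count over the repairs of $\mathbf{db}$. If $X$ contains all variables, then $q$ is *full*, and we obtain `COUNT(*)`.

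For example, each order should have one depot, and each depot should lie in one city. The database of Fig. 1 violates both keys.

$$
\begin{array}{c|cc}O&\underline{Order}&Depot\\\hline &o_1&d_1\\&o_1&d_3\\&o_2&d_2\end{array}
\qquad
\begin{array}{c|cc}D&\underline{Depot}&City\\\hline &d_1&\text{Ghent}\\&d_2&\text{Ghent}\\&d_2&\text{Lille}\\&d_3&\text{Namur}\end{array}
$$

*Figure 1: An inconsistent database with four repairs.*

The following query asks how many cities ship an order.

```sql
SELECT COUNT(DISTINCT City)
FROM   O, D
WHERE  O.Depot = D.Depot
```

It returns 3 on the database itself, whereas the repairs give the range $[1,2]$. We will see that its lower bound is NP-hard. Its upper bound is a maximum flow, which first-order logic with aggregation cannot express.

Projection can also make a problem easier. For the body $R(\underline{x},y),S(\underline{x'},y)$, the upper bound is NP-hard if all variables are counted, and polynomial if only $y$ is counted.

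Section 5 defines decidable syntactic classes $\mathsf{C}^{\rm rw}_{\rm glb}\subseteq\mathsf{C}_{\rm glb}$ and $\mathsf{C}^{\rm rw}_{\rm lub}\subseteq\mathsf{C}_{\rm lub}$. Call a function *rewritable* if it is expressible in first-order logic with aggregation. Throughout, the query is fixed, and NP-hardness refers to polynomial-time Turing reductions.

**Theorem 1.1 (Main theorem).** *Let $q$ be a self-join-free conjunctive query with an arbitrary head, and let $f\in\{\mathrm{glb},\mathrm{lub}\}$.*

1. *$f_q$ is rewritable if and only if $q\in\mathsf{C}^{\rm rw}_f$.*
2. *If $q\in\mathsf{C}_f$, then $f_q$ is computable in polynomial time.*
3. *If $q\notin\mathsf{C}_f$, then $f_q$ is NP-hard.*

A range does not say which of its values occur. For full queries, we classify this finer problem by means of a further decidable class $\mathsf{C}_{\rm val}$.

**Theorem 1.2.** *Let $q$ be a full self-join-free conjunctive query. If $q\in\mathsf{C}_{\rm val}$, the set of all counts attained by repairs is computable in polynomial time with an oracle for bipartite exact matching, and hence in randomized polynomial time. Otherwise, computing this set is NP-hard.*

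Sections 2 and 3 cover earlier work and notation. Section 4 fixes the counting problems, and Section 5 defines the classes of Theorem 1.1. Sections 6 and 7 prove its positive and negative parts. Section 8 proves Theorem 1.2, and Section 9 concludes. Lemmas stated without proof are proved in the appendix.

## 2 Related Work

Range semantics is due to Arenas et al. [5], who showed that the lower bound of `COUNT DISTINCT` is NP-hard for a single binary relation. Fuxman [8] gave rewritings for the class $\mathsf{Cforest}$, which was extended to $\mathsf{Cparsimony}$ in [1]. Dixit and Kolaitis [7] compute ranges with SAT solvers.

Amezian El Khalfioui and Wijsen later characterized the rewritability of lower bounds for monotone and associative operators [2]. They also characterized the rewritability of upper bounds for nonnegative `SUM` [3]. These results do not separate polynomial time from NP-hardness, and `COUNT DISTINCT` is neither monotone nor associative in their sense. Rule 3 in Section 5 adapts the construction of optimistic repairs in [1, 8].

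For an empty head, the lower bound is the problem $\mathsf{CERTAINTY}(q)$ classified by Koutris and Wijsen [11]. We use their theorem as a subroutine. We also borrow their exchange argument and their device of declaring some relations consistent.

The closest precedent for our upper bounds is the dichotomy of Livshits, Kimelfeld, and Roy [12] for largest consistent subsets of one table under functional dependencies. Its unweighted version corresponds to full queries in which one all-key atom contains every variable. From that work we take the focus on minimal left-hand sides, the use of matching, and the reductions from monotone satisfiability and triangle packing. In our setting, the table is a join and only a projection of it is counted. This creates new tractable cases and new obstructions.

Maslowski and Wijsen [13] classified the problem of counting the repairs that satisfy a query. The first four rules of Section 8 resemble their safety rules. Randomized exact matching is due to Mulmuley, Vazirani, and Vazirani [14].

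## 3 Preliminaries

Every relation name has one primary key, which we underline. A *block* is a maximal set of facts of one relation that agree on the key. A set of facts is *consistent* if it has at most one fact in each block. A *repair* takes exactly one fact from each block.

**Conjunctive Queries.** A *query* $q$ is a set of atoms with distinct relation names, together with a head $X\subseteq V$, where $V$ is the set of its variables. An atom $F$ has variables $\mathrm{vars}(F)$ and key variables $\mathrm{key}(F)$. It is *keyed* if these sets differ, and *all-key* otherwise.

An *embedding* is a valuation $\theta$ of $V$ that maps every atom to a fact of the database. Its *answer* is the restriction $\theta[X]$. Since $q$ is self-join-free, the facts of one embedding are consistent.

We write $\mathrm{cl}(Z)$ for the closure of $Z\subseteq V$ under the dependencies $\mathrm{key}(F)\to\mathrm{vars}(F)$. Two embeddings into a consistent set that agree on $Z$ also agree on $\mathrm{cl}(Z)$.

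**Query Graph.** Two variables are adjacent if they occur in a common atom. We write $q-Z$ for this graph with $Z$ deleted, and $N(D)$ for the set of neighbors of $D$ outside $D$. Two sets *meet* if they intersect, and otherwise they *miss* each other. An atom meets $D$ if its set of variables does.

An atom *enters* $D$ if it meets $D$ while its key misses $D$. A set is *open* if no atom enters it, or equivalently if its complement is closed. We use the following facts without comment.

- If $Z$ is closed, then every component of $q-Z$ is open.
- An open set that misses $Z$ also misses $\mathrm{cl}(Z)$.
- If embeddings $\theta,\mu$ agree on $N(D)$, we can *glue* them: taking $\theta$ on $D$ and $\mu$ elsewhere gives an embedding that uses only their facts.

**Attack Graph.** Let $F^+$ be the closure of $\mathrm{key}(F)$ under the dependencies of the other atoms. Let $Y_F$ be the component of $q-F^+$ that $F$ meets, or $\emptyset$ if there is none. Then $F$ *attacks* every other atom that meets $Y_F$. The head plays no role in this definition.

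No atom other than $F$ enters $Y_F$. Moreover,

$$\mathrm{cl}(\mathrm{key}(F))\subseteq F^+\cup Y_F, \tag{1}$$

because the right-hand side is closed. A cycle of attacks is *strong* if the keys of its atoms do not all have the same closure.

**Theorem 3.1 ([11]).** *Deciding whether every repair contains an embedding of $q$ is coNP-complete if the attack graph has a strong cycle, and is in P otherwise. Every cyclic attack graph has a cycle of length two.*

**Aggregate Logic.** We use first-order logic over an unordered domain, extended with numerical terms, arithmetic, and `SUM`, `MIN`, `MAX` over definable sets of tuples. Aggregates of the empty set are 0. A function is rewritable if a closed term defines it.

**Theorem 3.2 (Hanf locality [10]).** *For every sentence of this logic over a schema without numerical columns, there is a radius $d$ such that the sentence does not distinguish finite structures that realize each isomorphism type of $d$-neighborhood equally often.*

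## 4 Counting Distinct Answers

**Definition 4.1.** The *count* of $q$ on a repair is the number of distinct answers of the embeddings into that repair. We write $\mathrm{val}_q(\mathbf{db})$ for the set of counts over all repairs of $\mathbf{db}$. Its minimum is $\mathrm{glb}_q(\mathbf{db})$, and its maximum is $\mathrm{lub}_q(\mathbf{db})$.

As in [1], a `GROUP BY` query is answered group by group, so grouping variables are treated as constants. We make two further simplifications.

First, we always replace $X$ by $\mathrm{cl}(X)$, which changes no count.

Second, we assume that atoms contain no constants and no repeated variables, and we allow empty keys and atoms without variables. For lub, delete the facts that do not match their atom. For glb, delete every block containing such a fact, since choosing that fact is optimal. Then project away the redundant columns. Conversely, an instance of the simplified query is padded to an instance of the original one. These translations are first-order.

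For $Z\subseteq V$, let $q/Z$ be obtained by deleting the variables of $Z$ from the atoms and the head. Filling the deleted columns with one constant turns an instance of $q/Z$ into an instance of $q$ with the same set of counts. Hence **each of our problems for $q/Z$ reduces to the same problem for $q$.**

For a valuation $c$ of $Z$, let $\mathbf{db}[c]$ be the instance of $q/Z$ formed by the facts that agree with $c$. Then $\mathrm{lub}_{q/Z}(\mathbf{db}[c])$ is the largest number of answers that the embeddings extending $c$ can produce in one repair.

## 5 The Classes $\mathsf{C}_{\rm glb}$ and $\mathsf{C}_{\rm lub}$

**Definition 5.1.** A query with closed head $X$ is in $\mathsf{C}_{\rm glb}$ if

- (G1) its attack graph has no strong cycle; and
- (G2) $\mathrm{key}(F)\subseteq X$ for every atom $F$ such that $Y_F$ meets $X$.

It is in $\mathsf{C}^{\rm rw}_{\rm glb}$ if, in addition, its attack graph is acyclic.

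Upper bounds need more constructs. The *branch* of a keyed atom $F$ is the component of $q-\mathrm{key}(F)$ that contains its non-key variables.

**Definition 5.2 (Module).** A connected set $Y\subseteq V$ is a *module* if $N(Y)\subseteq X$, some keyed atom meets $Y$, and every keyed atom meeting $Y$ has $N(Y)$ in its key.

Let $B=N(Y)$. The query $q^Y$ is obtained by removing $Y$ from the head and replacing the atoms that meet $Y$ by one all-key atom. This atom is $W(\underline{B})$ if $X\cap Y\subseteq\mathrm{cl}(B)$. Otherwise it is $W(\underline{B,u})$, where $u$ is a new head variable.

A *minimal key* is an inclusion-minimal set among the keys of keyed atoms. The *branches of* a minimal key $A$ are the branches of the keyed atoms with key $A$. By minimality, only atoms with key $A$ can enter a component of $q-A$.

Let $\lambda(A)=\mathrm{cl}(A)\cap X$. Let $K_A$ be the component of $q-X$ containing $A\setminus X$, or $\emptyset$ if $A\subseteq X$. Our first two conditions are:

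- (T1) $N(K_A)\subseteq\mathrm{cl}(A)$ for every minimal key $A$.
- (T2) $\lambda(A)$ is the same set $C$ for all minimal keys $A$.

When they hold, let $\hat C=C\cup\bigcup_A K_A$. The *ports* of $q$ are its minimal keys, together with $C$ if $C$ contains no minimal key. A port $A$ *separates* two other ports if no component of $q-A$ meets both. The remaining conditions are:

- (T3) Among any three ports, one separates the other two.
- (T4) For every minimal key $A$, at most one component of $q-A$ meets both a minimal key and $X\setminus C$.

**Definition 5.3.** Consider the recursive procedure that closes the head and applies the first applicable rule below, breaking ties in any fixed way.

1. If no atom is keyed, stop.
2. If a keyed atom $F$ has an empty key, continue with $q/\mathrm{vars}(F)$.
3. If the branch of a keyed atom misses $X$, make that atom all-key and continue.
4. If there is a module $Y\ne V$, continue with both $q/(V\setminus Y)$ and $q^Y$.
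5. Otherwise $q$ is *prime*. If (T1)–(T4) hold, continue with $q/\hat C$. If not, reject.

A query is in $\mathsf{C}_{\rm lub}$ if no call rejects. It is in $\mathsf{C}^{\rm rw}_{\rm lub}$ if no call reaches Rule 5.

The procedure terminates, because the pair (number of keyed atoms, number of variables) decreases lexicographically.

**Example 5.1.** All the following queries are prime.

| Body | Head | Upper bound |
|---|---|---|
| $R(\underline x,y),S(\underline y,z)$ | $z$ | polynomial; ports $x,y,z$ |
| $R(\underline x,y),S(\underline{y,z})$ | $z$ | NP-hard; (T1) fails |
| $R(\underline x,y),S(\underline{x'},y)$ | $y$ | polynomial; ports $x,y,x'$ |
| $R(\underline x,y),S(\underline{x'},y)$ | all | NP-hard; (T2) fails |
| $R(\underline x,x',y),S(\underline{x'},x,y')$ | all | polynomial; ports $x,x'$ |
| $R(\underline x,x',y),S(\underline{x'},x,y')$ | $y,y'$ | NP-hard; (T3) fails |

Call $q$ *uniform* if (T1) and (T2) hold, no minimal key contains $C$, and there are at least two ports. The ports of a uniform query are pairwise incomparable.

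**Lemma 5.1.** *Assume (T1).*

- *(a) If $A$ is a minimal key and $A\not\subseteq X$, then $\lambda(A)=\mathrm{cl}(N(K_A))$.*
- *(b) If (T2) holds, then $\hat C$ is closed and contains all ports. Every connected set meeting both $\hat C$ and $X$ meets $C$.*
- *(c) If (T2) holds and $q$ is prime, then $q$ is uniform.*

**Lemma 5.2.** *Let $q$ be uniform, and let $A,A'$ be distinct ports.*

- *(a) Every component $D$ of $q-A$ that meets $A'$ has $N(D)=A$.*
- *(b) If $A'$ meets two components of $q-A$, then $A'=C$, and a single component of $q-C$ meets all other ports.*
- *(c) Let $D$ be a component of $q-A$ meeting $A'$, and $D'$ a component of $q-A'$ meeting $A$. Then some atom meets both $D$ and $D'$, and every port meets $D$ or $D'$.*

## 6 $\mathsf{C}_{\rm glb}$ and $\mathsf{C}_{\rm lub}$ Admit Polynomial-Time Bounds

This section proves the positive half of Theorem 1.1.

**Theorem 6.1.** *Let $f\in\{\mathrm{glb},\mathrm{lub}\}$. Then $f_q$ is computable in polynomial time for $q\in\mathsf{C}_f$, and rewritable for $q\in\mathsf{C}^{\rm rw}_f$.*

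**Lower Bounds.** Consider a family of consistent sets of facts, called *tokens*. Two tokens *overlap* if they have facts in a common block. A *cluster* is a connected component of the overlap relation.

**Lemma 6.1.** *Suppose that the union of any two distinct overlapping tokens is inconsistent. Let $\mathcal P$ be a nonempty set of pairwise non-overlapping tokens in a cluster $\Gamma$. Then one can choose a fact in every block used by $\Gamma$ so that the tokens of $\Gamma$ contained in the choice are exactly those of $\mathcal P$.*

*Proof.* List $\Gamma$, starting with $\mathcal P$, so that every later token overlaps an earlier one. In each block, choose the fact of the first token that uses the block. All tokens of $\mathcal P$ are then contained in the choice.

For $t\notin\mathcal P$, let $t'$ be the first token that overlaps $t$. It precedes $t$, and its fact is chosen in every block that it shares with $t$. The two tokens differ in one of these blocks, so $t$ is not contained in the choice. ∎

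Our algorithm declares some atoms *settled*, meaning that their relations are promised to be consistent. The other atoms are *active*. Initially the settled atoms are the all-key ones. A query is *good* if (G1) holds for cycles of active atoms and (G2) holds for active atoms.

Let $q$ be good. Let $S$ be a strongly connected component, without outgoing edges, of the attack graph restricted to active atoms. Put $Y=\bigcup_{F\in S}Y_F$. The *inner* atoms are those that belong to $S$ or meet $Y$, and the others are *outer*. Let $B$ be the set of variables of inner atoms that are not in $Y$.

For a valuation $b$ of $B$ and a repair $\mathbf s$ of the inner relations, let $n(b,\mathbf s)$ be the number of distinct restrictions to $X\cap Y$ of the embeddings of the inner atoms into $\mathbf s$ that extend $b$. Define

$$w(b)=\min_{\mathbf s}n(b,\mathbf s).$$

Let $\mathcal B$ contain every $b$ that has $w(b)>0$ and agrees with some embedding of the outer atoms.

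The query $q'$ removes $Y$ from the head and replaces the inner atoms by the following settled atoms.

- For each $Z\subseteq B$, there is an atom with key $Z$. Its variables are those of $B$ that $Z$ determines under the dependencies of the inner atoms. Its relation is the projection of $\mathcal B$.
- If $Y$ meets $X$, there is an atom $W(\underline{B,u})$ with a new head variable $u$. Its relation is $\{(b,i): b\in\mathcal B,\ 1\le i\le w(b)\}$.

**Lemma 6.2.** *The new relations are consistent and computable in polynomial time, and the replacement preserves glb. The query $q'$ is good and has no new attacks between active atoms.*

**Upper Bounds.** The first rules of Definition 5.3 preserve complexity.

**Lemma 6.3.** *If Rule 2, 3, or 4 applies, then $\mathrm{lub}_q$ is computable in polynomial time from the upper bounds of the queries with which the rule continues. Each of these upper bounds reduces to $\mathrm{lub}_q$.*

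Now let $q$ be uniform. In this setting, a *token* is the restriction $t$ of an embedding to $\hat C$, and its *weight* is $w(t)=\mathrm{lub}_{q/\hat C}(\mathbf{db}[t])$. A *packing* is a set of tokens no two of which agree on a port.

**Lemma 6.4.** *If $q$ is uniform, then $\mathrm{lub}_q(\mathbf{db})$ is the maximum total weight of a packing.*

*Proof.* Given a packing, take for each of its tokens $t$ a jointly consistent set of embeddings that extend $t$ and have $w(t)$ answers. The key of every keyed atom contains a port, so embeddings taken for different tokens do not conflict. The set $C\subseteq X$ also contains a port, so their answers differ.

Conversely, fix a repair. For each $C$-value $c$ of an embedding into it, choose one such embedding, and let $t_c$ be its token. Every port determines $C$, so the tokens $t_c$ form a packing. Since $N(K_A)\subseteq C$ and $K_A$ misses $X$, gluing turns any embedding with value $c$ into one that extends $t_c$ and has the same answer. Thus at most $w(t_c)$ answers have value $c$. ∎

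Call a component of $q-\hat C$ *heavy* if it meets $X$.

**Lemma 6.5.** *Let $q$ be uniform and satisfy (T3) and (T4). Its ports can be numbered $A_1,\dots,A_k$, and sets $V_1,\dots,V_{k-1}\subseteq V$ chosen, so that:*

- *(a) the variables of each atom lie within some $V_i$;*
- *(b) $A_i\cup A_{i+1}\subseteq V_i$ for all $i<k$, and $(V_1\cup\dots\cup V_{i-1})\cap V_i=A_i$ for $1<i<k$;*
- *(c) one set $V_j$ contains $U\cup N(U)$ for every heavy component $U$.*

*Proof of Theorem 6.1.* For glb, apply Lemma 6.2 until no active atom remains. The database is then consistent, and we evaluate the query on it.

For lub, Rule 1 is plain evaluation and Lemma 6.3 handles Rules 2–4. Under Rule 5, the query is uniform by Lemma 5.1(c), and the recursive call computes all token weights. A weight is a product with one factor for each component of $q-\hat C$. The factor of a component that is not heavy is 1. By Lemma 6.5(c), the weight of $\theta[\hat C]$ therefore depends only on $\theta[V_j]$.

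Build a layered graph whose $i$th layer consists of the $A_i$-values of embeddings. Each embedding $\theta$ contributes arcs $\theta[A_i]\to\theta[A_{i+1}]$ for $i<k$. The arc with $i=j$ has weight $w(\theta[\hat C])$, and the others have weight 0. Parallel arcs are allowed.

A packing gives node-disjoint paths from the first layer to the last, of the same total weight. Conversely, by Lemma 6.5(a,b), the $V_i$-restrictions of the embeddings along a path combine into one embedding, whose token has the weight of the path. Hence a maximum-weight packing can be found by minimum-cost flow, and Lemma 6.4 applies.

It remains to show rewritability. Both algorithms create atoms $W(\underline{B,u})$ whose variables are all in the head, and whose relation has $w(b)$ facts for each $b$. We represent such a relation by a numerical term for $w(b)$. No later step fixes the value of $u$, because the variables that get fixed lie in the closure of the key of a keyed atom. All other new relations are first-order definable from the old relations and these terms.

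When no choice of facts remains, a count is a `SUM` of products of these terms. The sum ranges over the valuations of the original head variables that extend to an embedding.

For $q\in\mathsf{C}^{\rm rw}_{\rm lub}$, Rule 1 is such a sum, Rule 2 takes a `MAX`, and Rule 3 changes nothing. Rule 4 uses the term of its first call as $w(b)$ in its second call.

For $q\in\mathsf{C}^{\rm rw}_{\rm glb}$, every $S$ is a singleton $\{F\}$, with $\mathrm{key}(F)\subseteq B$. Then $w(b)$ is the `MIN`, over the facts of the $F$-block selected by $b$, of such a sum. ∎

## 7 Completeness of $\mathsf{C}_{\rm glb}$ and $\mathsf{C}_{\rm lub}$

This section proves the negative half of Theorem 1.1.

**Theorem 7.1.** *Let $f\in\{\mathrm{glb},\mathrm{lub}\}$. Then $f_q$ is NP-hard for $q\notin\mathsf{C}_f$, and not rewritable for $q\notin\mathsf{C}^{\rm rw}_f$.*

All our reductions use one construction. Let $M$ be a set of $m$-tuples, and let $D_1,\dots,D_m$ be nonempty connected sets of variables. We say that coordinate $i$ is *placed on* $D_i$, and that a set or an atom *sees* coordinate $i$ if it meets $D_i$.

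For a tuple $a$, let $\theta_a$ map each variable $v$ to $(a_i)_{i:\,v\in D_i}$, tagged with $v$. Let $\mathbf{db}_M$ consist of the facts $\theta_a(F)$ for $a\in M$ and $F\in q$.

**Lemma 7.1.** *Suppose that $M$ is the join of its projections on the sets of coordinates seen by the atoms. Then the embeddings into $\mathbf{db}_M$ are exactly the $\theta_a$ with $a\in M$. Two of them agree on a set of variables if and only if they agree on the coordinates it sees. In particular, only atoms that enter some $D_i$ can have conflicts.*

*Proof.* In any embedding, adjacent variables of $D_i$ carry the same $i$th coordinate. As $D_i$ is connected, the embedding equals $\theta_a$ for some tuple $a$. Each atom forces the corresponding projection of $a$ into that of $M$, so $a\in M$. The other claims are immediate. ∎

The join hypothesis holds automatically when one atom sees all coordinates. Unless another source is given, the NP-complete problems used below can be found in [9].

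**Lemma 7.2.** *If (G2) fails, then $\mathrm{glb}_q$ is NP-hard.*

*Proof.* Let $F$ violate (G2), and let $K$ be the component of $q-X$ that meets $\mathrm{key}(F)$. Given a graph, let $M$ be the set of pairs $(e,v)$ where $v$ is an endpoint of the edge $e$. Place $e$ on $K$ and $v$ on $Y_F$.

The atom $F$ sees both coordinates, its key sees only $e$, and no other atom has conflicts. The head sees only $v$. So a repair picks an endpoint of every edge, and glb is the minimum size of a vertex cover. ∎

Two minimal keys *cross* if each meets a branch of the other.

**Lemma 7.3.** *If a prime query satisfies (T1) but not (T2), then it has crossing minimal keys $A,A'$ with $\lambda(A)\neq\lambda(A')$.*

**Lemma 7.4.** *If a prime query violates (T1) or (T2), then $\mathrm{lub}_q$ is NP-hard.*

*Proof.* Every branch meets $X$, since Rule 3 does not apply.

*Case that (T1) fails.* Take $z\in N(K_A)\setminus\mathrm{cl}(A)$, and note that $z\in X$. Let $U$ be the component of $q-\mathrm{cl}(A)$ containing $z$, and let $D$ be a branch of $A$. Given a graph, let
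$$M=\{(v,\beta,e): v\text{ is an endpoint of }e,\ \beta\in\{0,1\}\}.$$
Place the coordinates on $K_A,D,U$, respectively. Some atom meets both $K_A$ and $U$, so Lemma 7.1 applies.

The sets $K_A$ and $U$ are open. The atoms entering $D$ have key $A$ and miss $U$, so they impose exactly the dependency $v\to\beta$. The head sees $\beta$ and $e$, but not $v$. Hence lub is the number of edges plus the size of a maximum cut.

*Case that (T1) holds and (T2) fails.* Take $A,A'$ from Lemma 7.3, with $z\in\lambda(A')\setminus\lambda(A)$, say. Let $D$ be a branch of $A$ meeting $A'$, and $D'$ a branch of $A'$ meeting $A$. Let $U$ be the component of $q-\mathrm{cl}(A)$ containing $z$. It is open and meets $\mathrm{cl}(A')$, so it meets $A'$.

Consider a CNF formula in which each clause is entirely positive or entirely negative. Let $M$ contain $(p,\beta,\gamma)$ whenever the propositional variable $p$ occurs in the clause $\gamma$ with sign $\beta$. Place the coordinates on $D',D,U$, respectively.

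An atom entering $D'$ sees all three coordinates. The dependencies imposed are exactly $p\to\beta$ and $\beta\gamma\to p$, and the head sees $\gamma$. Hence lub is the maximum number of simultaneously satisfiable clauses. ∎

**Lemma 7.5.** *If a uniform query violates (T3) or (T4), then $\mathrm{lub}_q$ is NP-hard.*

*Proof. Case that (T3) fails.* There are ports $A_1,A_2,A_3$ and components $D_i$ of $q-A_i$ such that each $D_i$ meets the two other ports. Let $M$ be the set of triangles of a tripartite graph, and place the $i$th vertex on $D_i$.

By Lemma 5.2(c), every pair of coordinates is seen by an atom, so Lemma 7.1 applies. By the same lemma, every port sees at least two coordinates. The port $A_i$ sees exactly the coordinates other than $i$.

Thus the tokens are the triangles, each of weight 1, and packings are sets of edge-disjoint triangles. It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [6]. Lemma 6.4 completes this case.

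*Case that (T4) fails.* There are minimal keys $A_1,A_2,A_3$ and distinct components $L,R$ of $q-A_2$ such that $L$ meets $A_1$ and $R$ meets $A_3$. Moreover, there are heavy components $U\subseteq L$ and $U'\subseteq R$.

Let $P$ and $Q$ be the components of $q-A_3$ and $q-A_1$, respectively, that meet $A_2$. By Lemma 5.2(a), $L\subseteq P$ and $R\subseteq Q$. Place coordinates $\ell,p,p',r,i,i'$ on $L,P,Q,R,U,U'$, respectively.

The three keys see exactly $\{\ell,p\}$, $\{p,p'\}$, and $\{p',r\}$. By Lemma 5.2(c), every port meets $L$ or $Q$, and meets $R$ or $P$. So every port sees one of these three pairs. Also, one atom sees $\ell,p,p'$, and one sees $p,p',r$.

We reduce from exact cover by 3-sets, with $m$ sets and with every element in some set. Build a graph with three layers.

- The middle nodes are the pairs $(p,p')$, where $p$ is a set and $p'=(e,\pm)$ with $e\in p$.
- For each set $p$, arrange its six middle nodes in a cycle with alternating signs. For every two consecutive nodes, add a left node adjacent to both. Give these six left nodes the values 2 and 1 alternately.
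- For each $p'=(e,\pm)$, where $e$ lies in $d$ sets, add $d$ right nodes adjacent to all $d$ middle nodes $(p,p')$. For sign $+$, one of them has value 2 and the others have value 1. For sign $-$, one has value 1 and the others have value 2.

Write $\omega$ for the values. Let $M$ contain $(\ell,p,p',r,i,i')$ whenever $\ell,(p,p'),r$ is a path, $1\le i\le\omega(\ell)$, and $1\le i'\le\omega(r)$. Atoms meeting $U$ see $\ell,i$, and atoms meeting $U'$ see $r,i'$, so Lemma 7.1 applies.

The tokens are the paths, and packings are sets of node-disjoint paths. Since $U$ and $U'$ are open and meet $X$, a path has weight
$$\omega(\ell)\,\omega(r)\le\tfrac12\big(\omega(\ell)^2+\omega(r)^2\big).$$
Each layer has $6m$ nodes, and half of the nodes in each outer layer have value 2. So a packing has weight at most $15m$. Equality holds exactly when all nodes are used and every path joins equal values.

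The left and middle nodes of a set $p$ have two perfect matchings. One gives value 2 to the three positive nodes, in which case we call $p$ *chosen*. The other gives value 2 to the three negative nodes. The right nodes can match these values exactly when every element lies in one chosen set. Hence lub equals $15m$ if and only if there is an exact cover. ∎

*Proof of Theorem 7.1.* NP-hardness of glb follows from Theorem 3.1 and Lemma 7.2. For lub, a rejected prime query is hard by Lemmas 7.4, 5.1(c), and 7.5. Hardness passes to $q$ by Lemma 6.3 and the reduction from $q/Z$ to $q$.

We turn to inexpressibility. The constructions of Lemma 7.1, and the reductions just mentioned, define a database by first-order formulas, using tagged tuples of bounded length as constants. A term over that database translates into a term over the source structure. It suffices to replace variables by tuples of variables, and to split each quantifier or aggregate over the finitely many tags.

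By Theorem 3.2, none of the following properties is expressible, because the two graphs given for it have the same neighborhood counts when $n$ is large.

1. *Being bipartite*, or *having a vertex cover with half of the vertices.* Compare one cycle of length $4n+2$ with two cycles of length $2n+1$, given as incidence structures.
2. *Having a perfect matching, for a bipartite graph.* Compare two paths on $2n$ vertices with paths on $2n+1$ and $2n-1$ vertices. The longer odd path has both ends on the left, and the shorter has both ends on the right.
3. *Having a tree component, for a bipartite graph.* Use four segments of length $2n$, with all ends on the left. Form either a path and two cycles joined by a path, or two cycles that each have a tail.

If (G2) fails, the reduction of Lemma 7.2 and property 1 exclude a rewriting of glb.

If the attack graph is cyclic, take atoms $F,G$ that attack each other. Place the two ends of the edges of a bipartite graph on $Y_F$ and $Y_G$. A repair lets each vertex choose an incident edge, and its embeddings are the edges chosen twice. Thus glb is positive on the first graph of property 3, and zero on the second.

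For lub, it suffices to treat a prime query. If (T1) fails, use the maximum cut reduction and property 1. Otherwise, by Lemmas 7.3 and 5.1(c), the query has crossing keys or is uniform.

In the crossing case, place the two ends of the edges of a bipartite graph on the two branches. Both coordinates then determine each other, and the head sees both. In the uniform case, place them on sets $D,D'$ as in Lemma 5.2(c), and apply Lemma 6.4. Either way, lub is the size of a maximum matching, and property 2 applies. ∎

In [1], the range $[\mathrm{glb},\mathrm{lub}]$ is reported only if $\mathrm{glb}\ge1$. This convention does not move the boundaries.

**Corollary 7.1.** *For a self-join-free query $q$, this range query is rewritable if and only if $q\in\mathsf{C}^{\rm rw}_{\rm glb}\cap\mathsf{C}^{\rm rw}_{\rm lub}$. It is in polynomial time if $q\in\mathsf{C}_{\rm glb}\cap\mathsf{C}_{\rm lub}$, and NP-hard otherwise.*

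*Proof.* The range query gives glb, so it suffices to recover lub from it. Let $D$ range over the components of $q-\mathrm{cl}(\emptyset)$. Up to first-order tests, lub is a maximum, over the valuations of $\mathrm{cl}(\emptyset)$, of products of upper bounds of the queries $q/(V\setminus D)$.

If $D$ misses $X$, its factor is a first-order test. Otherwise, add to its instance the facts of one embedding with fresh constants. As $D$ is open and connected, these facts form singleton blocks and add exactly one answer to every repair. The range query now reveals the factor. All these steps are expressible in aggregate logic. ∎

## 8 The Values Between the Bounds

This section proves Theorem 1.2, so $X=V$. Facts that do not match their atom can no longer be discarded in advance, and we treat them as follows.

Call an atom of the original query *marked* if some non-key position holds a constant or a variable that occurs at least twice in the body. For an unmarked atom, the choice within a block does not affect the count, so we project the atom on its key. For a marked atom, any block can be given a fact that lies in no embedding, by using distinct fresh non-key values.

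Computing $\mathrm{val}_q$ is therefore equivalent to the following problem for the query without constants and repeated variables. The input may declare blocks of marked atoms *optional*, and a repair may take no fact from an optional block.

Marks are inherited by $q/Z$, and $\mathbf{db}[c]$ declares optional every block that loses a fact. In this section, minimal keys are taken among the marked atoms.

**Definition 8.1.** A full query is in $\mathsf{C}_{\rm val}$ if the procedure that applies the first applicable rule below never rejects.

- (E1) If no atom is marked, stop.
- (E2) If a marked atom $F$ has an empty key, continue with $q/\mathrm{vars}(F)$ without $F$.
- (E3) If the query graph is disconnected, continue with $q/(V\setminus D)$ for each component $D$.
- (E4) If a variable $x$ lies in the key of every marked atom, continue with $q/\{x\}$.
- (E5) If all minimal keys have the same closure $C$, and (T3) and (T4) hold, continue with $q/C$. If not, reject.

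At (E5) there are at least two minimal keys. If they share a closure $C$, none of them is closed, so each is the key of a keyed atom. They are then the minimal keys of Section 5, and $q$ is uniform with $\hat C=C$.

**Lemma 8.1.** *If (E5) is reached and two minimal keys have different closures, then $\mathrm{val}_q$ is NP-hard.*

**Example 8.1.** The running example of [1] is $E(\underline x,\text{‘F’},y),D(\underline y,z)$, grouped by $z$. It admits parsimonious counting. Both atoms are marked, and the keys $\{x\}$ and $\{y\}$ have different closures. By Lemma 8.1, it is NP-hard to decide whether a given number in the reported range is attained.

*Bipartite exact matching* asks whether a bipartite multigraph with unary edge weights has a perfect matching of a given weight. It is solvable in randomized polynomial time [14].

*Proof of Theorem 1.2.* A rejected query is hard by Lemma 8.1 or Lemma 7.5, and hardness passes from $q/Z$ to $q$.

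For the algorithm, note that all counts are polynomially bounded. Rule (E1) is plain evaluation. Rule (E2) takes a union over the choices in one block. Rule (E3) takes all products of counts of the components. Rule (E4) takes all sums with one count for each value of $x$, by dynamic programming.

Under (E5), identify each token $t$ with the facts it assigns to the marked atoms inside $C$. Two distinct tokens overlap exactly when they agree on a port. Their union is then inconsistent, because the port determines $C$.

The recursive call computes the set $\sigma(t)$ of possible numbers of embeddings extending $t$, given that the facts of $t$ are chosen. The tokens contained in a repair form a packing, and their extensions use disjoint blocks of marked atoms. The same disjointness holds for tokens in different clusters. So it suffices to find the possible counts of each cluster $\Gamma$ and to form all sums.

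By Lemma 6.1, every nonempty packing in $\Gamma$ can be realized. If one of the blocks used by the tokens of $\Gamma$ is optional, the empty packing can be realized too: isolate a token that uses the block, and drop the block. Otherwise Theorem 3.1 decides in polynomial time whether the empty packing can be realized. Apply it to the marked atoms inside $C$ and an all-key atom on $C$ holding $\Gamma$. All their keys have closure $C$.

Thus 0 is a possible count of $\Gamma$ exactly when the empty packing can be realized or $0\in\sigma(t)$ for some $t\in\Gamma$.

For positive counts, build the layered graph of Section 6 from the embeddings with tokens in $\Gamma$. Between layers $j$ and $j+1$, use one arc for each weight in $\sigma(t)$. Every component of $q-C$ is heavy, so $\sigma(\theta[C])$ depends only on $\theta[V_j]$. Hence the positive counts are the positive total weights of families of node-disjoint paths through all layers.

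Add loops of weight 0 at all nodes, and arcs of weight 0 from every node of the last layer to every node of the first. The weights of path families are then the weights of cycle covers. Cycle covers are the perfect matchings between two copies of the node set, so the oracle finds these weights. ∎

## 9 Conclusion and Future Work

We classified both bounds on the number of distinct answers for every self-join-free conjunctive query under primary keys. For full queries, we also classified the computation of all attainable counts.

We have not extended Theorem 1.2 to queries with projection. It would also be useful to know how well the hard bounds can be approximated. Finally, our gluing arguments and reductions depend on the absence of self-joins, so queries with self-joins need other methods.

## A Proofs for Section 5

*Proof of Lemma 5.1.* (a) By (T1), the closed set $\lambda(A)$ contains $N(K_A)$. Conversely, $K_A\cup\mathrm{cl}(N(K_A))$ is closed and contains $A$, and $K_A$ misses $X$.

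(b) We have $A\subseteq C\cup K_A$ and $N(K_A)\subseteq C$ for every minimal key $A$. All claims follow, since $C$ is closed and $K_A$ misses $X$.

(c) A branch of a minimal key $A$ meets $\mathrm{cl}(A)\subseteq\hat C$. It also meets $X$, since Rule 3 does not apply. By (b) it meets $C$, so $C\not\subseteq A$.

If there were only one port, it would be the only minimal key $A$, and $A\subseteq C$. The key $A$ is nonempty, so any of its branches would be a module different from $V$. ∎

*Proof of Lemma 5.2.* Suppose first that $C$ is a port, so that all its subsets are closed. By Lemma 5.1(a), $N(K_{A''})=C$ for every minimal key $A''$. Thus $K_{A''}$ is the component of $q-C$ that meets $A''$. This proves (a) for $A=C$.

(a) Let $A$ be a minimal key, and suppose $N(D)\subsetneq A$. No keyed atom has its key inside $N(D)$. So $D$ is open and $D\cup N(D)$ is closed.

Being open, $D$ misses $\mathrm{cl}(A)\supseteq C$. Hence $A'\neq C$, so $A'$ lies in an atom and $A'\subseteq D\cup N(D)$. Then $C\subseteq\mathrm{cl}(A')\subseteq D\cup N(D)$. This gives $C\subseteq A$, contrary to uniformity.

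(b) A minimal key is a clique, so $A'=C$. Suppose $K_{A''}\ne K_A$ for some minimal key $A''$. Then $K_{A''}$ is connected, misses $A$, and is adjacent to all of $C$. So $C\setminus A$ lies in one component of $q-A$, a contradiction. Hence $K_A$ meets all minimal keys.

(c) By (a), $D$ is adjacent to $A\cap D'$, which gives the atom. Let a third port miss $D$. It then meets another component $E$ of $q-A$, and $N(E)=A$. If $E$ misses $A'$, then $E\subseteq D'$. Otherwise (b) applies, and $D'$ meets every port other than $A'$. ∎

## B Proofs for Section 6

*Proof of Lemma 6.2.* Let $C_S$ be the common closure of the keys in $S$. It contains $B$ and all variables of $S$. The active inner atoms are exactly those of $S$. If $Y$ meets $X$, then $C_S\subseteq X$ by (G2).

If $Y=\emptyset$, then $S=\{F\}$ and $B=\mathrm{vars}(F)$. Otherwise $Y$ is connected and $B=N(Y)$.

The new relations are consistent, because all members of $\mathcal B$ extend to embeddings of the inner atoms into any one repair.

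Fix a repair $\mathbf r$ of the outer relations. Call $b$ *relevant* if it agrees with an embedding of the outer atoms into $\mathbf r$.

**Claim.** *One repair $\mathbf s$ satisfies $n(b,\mathbf s)=w(b)$ for all relevant $b$, and these numbers are computable in polynomial time.*

Work in the database whose outer relations are replaced by $\mathbf r$. Only the relations of $S$ can be inconsistent there. Take as tokens the sets $\theta(S)$, for embeddings $\theta$ of $q$.

If two embeddings have overlapping tokens with a consistent union, they agree on a key of $S$, hence on $C_S$. So Lemma 6.1 applies, and each token $t$ determines a $B$-value $b(t)$.

Let $n(t)$ be the number of distinct $\theta[X\cap Y]$ with $\theta(S)=t$. For relevant $b$, consider

$$\sum\{\,n(t): t\subseteq\mathbf s,\ b(t)=b\,\}. \tag{2}$$

If $Y$ meets $X$, distinct tokens with the same $B$-value differ on $X\cap Y$, so this sum equals $n(b,\mathbf s)$. Otherwise $n(b,\mathbf s)$ is the minimum of this sum and 1.

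Call a cluster *forced* if every repair contains one of its tokens. To study one cluster, delete the blocks of $S$ that it does not use. Being forced then means that every repair contains an embedding.

This is decidable in polynomial time by Theorem 3.1. Indeed, duplicate every atom outside $S$ together with its relation. Duplicated atoms attack nothing, so the resulting query has no strong cycle.

We next show that all tokens of a forced cluster have the same $B$-value. We use the following exchange argument from [11].

Suppose that an embedding $\theta$ into a repair uses a fact for $F\in S$, and that we replace this fact by another one from its block. Any new embedding $\mu$ agrees with $\theta$ on $\mathrm{key}(F)$, hence on $F^+$. Gluing $\theta$ on $Y_F$ with $\mu$ elsewhere gives an embedding into the old repair with the $B$-value of $\mu$. So the replacement creates no new $B$-value.

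Let $t,t'$ belong to a forced cluster. By Lemma 6.1, there are repairs whose only tokens are $t$ and $t'$, respectively. Start from the first. As long as the current repair contains a token other than $t'$, replace a fact of that token that is absent from the second repair by the second repair's choice.

This process ends. The final repair contains a token, which must be $t'$. No new $B$-value has appeared, so $b(t')=b(t)$.

Different clusters use disjoint blocks. Choose $\mathbf s$ to contain no token of an unforced cluster, and exactly one token, with minimum $n(t)$, of each forced cluster. This minimizes (2) for every $b$ at once, and proves the claim.

Every embedding of the outer atoms lies in some repair $\mathbf r$, so the claim lets us compute the new relations.

For fixed $\mathbf r$, the count of $q$ is a nondecreasing function of the numbers $n(b,\mathbf s)$ for relevant $b$. If $Y$ meets $X$, then $B\subseteq X$ and the count is a nonnegative linear combination of them. Otherwise it depends only on which of them are positive. Substituting $w(b)$ for $n(b,\mathbf s)$ gives the count of $q'$ on $\mathbf r$. By the claim, glb is preserved.

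It remains to examine $q'$. Inner and outer atoms share only variables of $B$, and the new atoms express exactly the dependencies that the inner atoms imply on $B$. So for subsets of $V\setminus Y$, closures are unchanged apart from the loss of $Y$. This remains true when an outer atom is omitted. In particular, the new head is closed, and $G^+$ becomes $G^+\setminus Y$ for every active outer atom $G$.

We show that if $Y_G$ meets $B$, then $B\subseteq G^+\cup Y_G$.

- If $Y=\emptyset$, this holds because $B$ is a clique.
- If $C_S\subseteq\mathrm{cl}(\mathrm{key}(G))$, it follows from (1).
- Otherwise, no atom of $S$ is used in deriving $\mathrm{cl}(\mathrm{key}(G))$. No other atom enters $Y$, so $Y$ misses $G^+$. Being connected and adjacent to $Y_G$, the set $Y$ lies in $Y_G$. Hence $B=N(Y)\subseteq G^+\cup Y_G$.

All new edges of the query graph lie within $B\cup\{u\}$. Thus $Y_G$ can gain only $u$, and only if it already met $B$, which is then part of $X$. So no attack between active atoms is added, and (G1) and (G2) persist. ∎

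*Proof of Lemma 6.3. Rule 2.* All embeddings into one repair agree on $Z=\mathrm{vars}(F)$. Hence $\mathrm{lub}_q(\mathbf{db})=\max_c\mathrm{lub}_{q/Z}(\mathbf{db}[c])$.

*Rule 3.* Let $F$ be the atom and $D$ its branch. Making $F$ all-key cannot decrease lub.

Conversely, take the embeddings into a repair for the relaxed query, and select one representative for each value of $\mathrm{key}(F)=N(D)$. Change every embedding on $D$ so that it agrees with its representative. This preserves all answers, uses no new facts, and leaves at most one $F$-fact in use per block. So the two upper bounds are equal.

*Rule 4.* Let $B=N(Y)$. For a valuation $b$ of $B$, let $w(b)$ be the largest number of $(X\cap Y)$-values that the atoms meeting $Y$ can produce in one repair, with $B$ fixed to $b$. This is an upper bound for $q/(V\setminus Y)$.

Different $b$ use disjoint blocks of the keyed atoms meeting $Y$, so one repair attains all $w(b)$. Since $B\subseteq X$, a count is a sum over $b$ of an inner count times an outer count.

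Hence lub is preserved if $W$ holds the pairs $(b,i)$ with $1\le i\le w(b)$. If $X\cap Y\subseteq\mathrm{cl}(B)$, then $w(b)\le1$, and the column for $i$ can be omitted.

For the reduction from $q^Y$ to $q$, suppose first that $u$ is present. Let $U\subseteq Y$ be a component of $q-\mathrm{cl}(B)$ that meets $X$. For every fact $W(b,i)$, form the valuation that equals $b$ on $B$, gives the value $(b,i)$ to each variable of $U$, and gives the value $b$ to each variable of $Y\setminus U$. Populate the atoms meeting $Y$ with these valuations.

These relations are consistent, because the key of each keyed atom among them contains $B$, and $U$ is open. Since $Y$ and $U$ are connected and $B=N(Y)$, their embeddings are exactly the valuations just formed. All counts are therefore preserved. If $u$ is absent, use the same construction with $U=\emptyset$. ∎

*Proof of Lemma 6.5.* **Making ports cliques.** If $C$ is a port, add to the query graph all edges within $C$. For each port $A$, this merges the components of $q-A$ that meet $C$. Lemma 5.2(a) remains true.

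We check that (T3) also remains true. A separation can be lost only if minimal keys $A',A''$ meet distinct components $D',D''$ of $q-A$ that both meet $C$. But then the ports $A,A',C$ violate (T3) in the original graph:

- $D'$ meets $A'$ and $C$;
- $D''\cup(A\setminus A')$ is connected, misses $A'$, and meets $A$ and $C$;
- a component of $q-C$ meets $A$ and $A'$, by Lemma 5.2(b).

From now on all ports are cliques. Moreover:

$(*)$ *For every port $A$, at most one component of $q-A$ meets both a port and $X\setminus C$.*

If $C$ is not a port, this is (T4). If it is, every such component meets the clique $C$, as in Lemma 5.1(b).

**Ordering the ports.** Let $D(A,A')$ be the component of $q-A$ containing $A'\setminus A$. By Lemma 5.2(a):

$(**)$ *If $D(A,A')$ misses a third port $A''$, then $D(A,A')\subsetneq D(A'',A)$.*

In this situation $D(A'',A)$ meets both $A$ and $A'$. So at most one of any three ports separates the other two.

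Choose $A_1$ such that some $D(A_1,A')$ is inclusion-maximal among all these sets. By $(**)$, that set meets every other port, so $A_1$ separates no pair.

Of any two other ports, one therefore separates $A_1$ from the other. If $A$ separates $A_1$ from $A'$, then $(**)$ gives
$$D(A,A_1)\subsetneq D(A',A)=D(A',A_1).$$
So we can number the ports such that the sets $L_1=\emptyset$ and $L_i=D(A_i,A_1)$ strictly increase, and $L_i$ meets exactly the ports before $A_i$.

Each port thus separates the earlier ports from the later ones. It follows that no port separates two later ports. So all ports after $A_i$ meet one component $R_i$ of $q-A_i$. Put $R_k=\emptyset$. By $(**)$, we have $A_{i+1}\cup R_{i+1}\subseteq A_i\cup R_i$.

**Choosing the sets.** Let $j<k$ be the largest index such that $L_j$ misses $X\setminus C$. Then $R_{j+1}$ also misses $X\setminus C$, either by $(*)$ or because it is empty. Define

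$$
Z_i=\begin{cases}L_i& i\le j,\\ V\setminus(A_i\cup R_i)& i>j,\end{cases}
\qquad V_i=(Z_{i+1}\cup A_{i+1})\setminus Z_i .
$$

Each $Z_i$ is a union of components of $q-A_i$. We have $Z_i\subseteq Z_{i+1}$ and $A_i\subseteq Z_{i+1}\cup A_{i+1}$, which gives (b).

For (a), note that $Z_1=\emptyset$ and $Z_k\cup A_k=V$. Given an atom, take the least $i\ge1$ such that it lies in $Z_{i+1}\cup A_{i+1}$. It misses $Z_i$, since otherwise it would lie in $Z_i\cup A_i$.

Finally, a heavy component $U$ is connected, misses all ports, and meets $X\setminus C$. So it lies in $Z_{j+1}$ and misses $Z_j\cup A_j$. Hence $U\cup N(U)\subseteq V_j$, which is (c). ∎

## C Proofs for Section 7

*Proof of Lemma 7.3.* Suppose that $q$ is prime, that (T1) holds, and that crossing keys always have equal $\lambda$. We derive (T2). By Lemma 5.1(a), minimal keys that meet the same component of $q-X$ have equal $\lambda$.

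For a minimal key $A$, let $T(A)$ be the union of $K_A$ and the branches of $A$. The components of $q-A$ that are not branches of $A$ are open, so $\mathrm{cl}(A)\subseteq A\cup T(A)$. Together with (T1), this gives $N(T(A))\subseteq A\cap X$.

Call a branch of $A$ *mixed* if it meets a minimal key whose $\lambda$ differs from $\lambda(A)$. If there is a mixed branch, choose an inclusion-minimal one, $D$. Let $A$ be its key, and let $A_0$ be a minimal key meeting $D$ with $\lambda(A_0)\ne\lambda(A)$. If there is none, let $A_0$ be any minimal key.

Let $\mathcal A$ be the smallest family that contains $A_0$ and, with each member $A'$, every minimal key meeting $T(A')$. We claim that $\lambda$ is constant on $\mathcal A$. This is clear if no branch is mixed.

Otherwise, we show by induction that each $A'\in\mathcal A$ meets $D$ and has $\lambda(A')=\lambda(A_0)$. Assume this for $A'$. Then $A'$ and $A$ do not cross, so the branches of $A'$ miss $A$. The set $K_{A'}$ misses $A$ as well.

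Each of these sets, if nonempty, is connected and meets an atom with key $A'$. Such an atom meets $D$, and so lies in $D\cup A$. Hence $T(A')\subseteq D$. The branches of $A'$ miss $A'\cap D$, so they are proper subsets of $D$ and are not mixed. Thus every minimal key meeting $T(A')$ has both required properties.

Let $Y=\bigcup_{A'\in\mathcal A}T(A')$. For every $A'\in\mathcal A$,
$$N(Y)\subseteq\lambda(A_0)\subseteq\mathrm{cl}(A')\subseteq A'\cup Y,$$
so $N(Y)\subseteq A'\cap X$.

A keyed atom meeting $Y$ lies in $Y\cup N(Y)$. A minimal key contained in its key either meets $Y$, or lies in $N(Y)\subseteq A_0$ and equals $A_0$. In both cases it belongs to $\mathcal A$, so the key of the atom contains $N(Y)$.

The component of $Y$ containing a branch of $A_0$ is therefore a module. Since $q$ is prime, this module is $V$. All minimal keys are nonempty, so they all belong to $\mathcal A$, and (T2) holds. ∎

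## D Proofs for Section 8

*Proof of Lemma 8.1.* For minimal keys $A,A'$ with $A'\not\subseteq\mathrm{cl}(A)$, let $U$ be the component of $q-\mathrm{cl}(A)$ meeting $A'$. Let $P$ be the component of $q-A'$ meeting $A$. Call $(A,A')$ *linked* if some atom meets both $U$ and $P$.

**A linked pair exists.** Suppose not. Among the pairs with different closures, choose $A,A'$ with $B=A\cap A'$ inclusion-minimal, and assume $A'\not\subseteq\mathrm{cl}(A)$.

The set $N(P)$ misses $A'\cap U$, so it is a proper subset of $A'$, and $P$ is open. Hence $A\not\subseteq\mathrm{cl}(A')$. By the same argument for $(A',A)$, the component $P'$ of $q-A$ meeting $A'$ is open. It therefore misses $\mathrm{cl}(A)$ and equals $U$.

So no atom meets both $P$ and $P'$. Consequently $N(P)\subseteq B$, and $B\ne\emptyset$ because the query graph is connected.

Any minimal key $A''$ misses $P$ or $P'$, say $P$. Since $P$ is open, $A\not\subseteq\mathrm{cl}(A'')$. Also $A\cap A''\subseteq A\setminus P=B$. Minimality of $B$ gives $B\subseteq A''$. Hence (E4) applies, a contradiction.

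**The reductions.** Take a linked pair, and place the two coordinates of a binary relation $M$ on $U$ and $P$. Lemma 7.1 applies. The key $A'$ sees only the first coordinate, and $A$ sees only the second.

Fix marked atoms $G$ and $G'$ with keys $A$ and $A'$, respectively. Take a graph with $m$ edges and an integer $s$. In both cases below, $M$ contains the pairs $(e,v)$ where $v$ is an endpoint of $e$, and the $G$-blocks of vertices are optional. Let $Z$ denote the set of vertices that a repair keeps.

*Case that some atom enters $P$.* Such atoms have key $A'$ and make the first coordinate determine the second. There are no other conflicts. For each vertex $v$, add $m+1$ pairs $(a,v)$, each with a fresh $a$.

A count has the form $(m+1)|Z|+h$, where $h$ is at most the number of edges covered by $Z$, and this value of $h$ can be attained. Hence $(m+1)s+m$ is a possible count exactly when there is a vertex cover of size $s$.

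*Case that $P$ is open.* There are no conflicts. Let $\alpha=2m+1$ and $\beta=(m+1)\alpha$. Add $\alpha$ pairs $(e,a)$ for each edge $e$, and $\beta$ pairs $(a,v)$ for each vertex $v$, always with a fresh $a$. Make the $G'$-blocks of edges optional as well.

If a repair keeps the set of edges $E$, its count is $\beta|Z|+\alpha|E|+h$, where $h\le 2m$ is the number of incidences between $E$ and $Z$. The count determines $|Z|$, $|E|$, and $h$. We may assume $\binom s2\le m$. Then $\beta s+(\alpha+2)\binom s2$ is a possible count exactly when the graph has a clique of size $s$. ∎
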